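# When Are Index Priorities Optimal for Preventing Defaults under a Hard Budget?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker funds $K$ companies in order to postpone their defaults. An index policy solves this discounted restless bandit problem when the budget only has to be met in expectation. We impose the budget on every sample path and compare priority rules with the true optimum. For a class of identical finite-state companies, we attach to each priority order a margin $\delta$, determined by a single company facing time-varying prices. If $\delta>0$, every optimal policy respects the order within the class up to a bounded number of grants per period, whatever other companies are present. With one class and per-period budgets, the priority policy then loses $O(1)$ in total. If in addition the transition matrices are stochastic and positive, it is *exactly optimal* for all large $K$. If $\delta<0$ and every state has a self-loop, it loses order $K$ for some budget schedule. In the Good/Bad model of Ayesta, Erausquin, Ferreira and Jacko, under their ordering condition and with positive, persistent transitions, the index order within a class is exactly optimal until boundedly many of its companies remain. Finally, for identical companies with Brownian capital, we find a sharp threshold in the drift $b$, subsidy $\theta$, volatility $\sigma$ and discount rate $\alpha$. Funding the weakest companies loses $O(\log K)$ if $\alpha\sigma^2+2b\theta>0$, and can lose order $K$ if $\alpha\sigma^2+2b\theta<0$.

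**Keywords:** Restless Bandits, Whittle Index, Default Risk, Hard Budget Constraints, Turnpike Theorems.

## 1 Introduction

An agency that supports companies in distress cannot spend money that it does not have. In a bad year it must turn down companies that it would have funded in a good one, so the value of helping one company depends on the fate of all the others. It is natural to ask whether a fixed ranking can still be the right way to allocate the funds.

Ayesta, Erausquin, Ferreira and Jacko [3] formulated default prevention as a restless bandit [16]. Each company moves between a Good and a Bad rating until it defaults. They computed the Whittle index explicitly and showed that, under a natural condition, Bad has priority over Good. Their policy is optimal for a constraint on *expected* discounted spending, which decouples the companies. A constraint on actual spending does not decouple them, and general restless bandits with such a constraint are PSPACE-hard [10].

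Most guarantees for hard budgets come from a comparison with a relaxed problem. Weber and Weiss [14] proved asymptotic optimality of the index policy for average rewards, assuming a global attractor. For finite horizons and discounted rewards, policies derived from a linear program lose $O(\sqrt K)$ [5, 20], while the Whittle policy can do much worse [8]. For finite horizons, bounded or exponentially small losses are known when the linear program is non-degenerate [19, 7]. Yan, Wang and Ying [18] showed that the relaxation itself can be off by order $\sqrt K$ in degenerate problems. They obtained a polylogarithmic loss, for a finite horizon and a unique fluid solution, by solving a Gaussian stochastic program. Exact optimality is known in special models, such as identical positively correlated channels [1]. The closest result in spirit to ours is the turnpike theorem of Weiss [15] for Smith's rule on parallel machines.

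A second line of work models capital as a Brownian motion. McKean and Shepp [9] found, for two companies, that the merit of helping the weaker one depends on the criterion. Tang and Tsai [13] proved Aldous's conjecture [2] that giving one unit of drift to the weakest company maximizes the number of eventual survivors to leading order. Models with contagion are studied in [4, 6].

In this paper we compare priority rules directly with an optimal policy. For identical finite-state companies, we give a single-company condition under which a priority rule has bounded loss, uniformly in the number of companies, the initial state and the per-period budgets. No non-degeneracy is required. When the transitions are sufficiently random and the system is large, the rule is exactly optimal. For chains with self-loops the condition is also necessary, apart from a boundary case. For identical Brownian companies with discounted default costs, we locate the threshold that separates logarithmic from linear loss. The same idea underlies both results: a departure from the priority order costs an amount proportional to its size, while the fluctuations that it can exploit grow only like the square root of its size.

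Section 2 describes the models and Section 3 states the results. Section 4 discusses the assumptions and what remains open. The proofs are in the appendices.

## 2 Problem and model description

There are $K$ companies. In each period $t=0,1,\dots$, company $k$ either receives a grant of size $w_k$ (action $1$) or does not (action $0$). Each company has a finite state space, with rewards and transition probabilities that depend on its state and action. Given the actions, the companies move independently.

A *class* is a set of companies with the same data. We fix one class and take its grant size as the unit of money. Companies outside the class are arbitrary. The class is described by:

- the live states $\mathcal N=\{1,\dots,n\}$, listed in the proposed order of priority;
- the reward vectors $R^0,R^1\in\mathbb R^n$;
- the substochastic transition matrices $P^0,P^1$ on $\mathcal N$.

The missing probability leads to an absorbing default state $D$, in which a company earns and receives nothing. Stochastic matrices are allowed, so any finite restless bandit arm has this form. Several types with equal grant size can be merged into one class by including the type in the state.

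In the *Good/Bad model* of [3], the live states are $B$ and $G$, in this order. Only a company in $B$ can default. It does so with probability $d$ if unfunded and $\mu d$ if funded, where $0<\mu<1$. A default costs $c>0$, so $R^0(B)=-dc$, $R^1(B)=-\mu dc$ and $R^a(G)=0$. We write $\Delta_x=P^1(x,G)-P^0(x,G)$.

### 2.1 Optimization problem

The goal is to maximize the expected total reward, discounted by $\beta\in(0,1)$, over randomized non-anticipative policies. The spending $S_t=\sum_k w_ka_k(t)$ must satisfy, almost surely,

$$S_t\le Z_t,\qquad Z_0=W_0,\qquad Z_{t+1}=W_{t+1}+\rho\,(Z_t-S_t). \tag{1}$$

The schedule $W_t\ge0$ and the carry-over factor $\rho\ge0$ are given. The case $\rho=0$ is a per-period budget. The case $\rho=1/\beta$, with $W_t=0$ for $t\ge1$, is the constraint of [3] with the expectation removed.

We call the problem *homogeneous* if $\rho=0$ and all companies belong to the class. The *priority policy* then funds states $1,2,\dots$ in turn, as far as the budget allows. Its *loss* is the optimal value minus its own value. Losses are totals and are not divided by $K$.

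### 2.2 A continuum of ratings

In the Brownian model, the capital of company $k$ starts at a positive value and follows

$$dX_k=(b+\theta a_k(t))\,dt+\sigma\,dB_k$$

until the time $\tau_k$ at which it reaches zero. Here $\theta,\sigma>0$, $b\in\mathbb R$, and the $B_k$ are independent Brownian motions. Policies are progressively measurable, in the weak formulation, with $a_k\in[0,1]$ and $\sum_ka_k(t)\le m(t)$. The budget $m$ is a deterministic measurable function with nonnegative integer values.

The cost to be minimized is $\mathbb E\sum_ke^{-\alpha\tau_k}$, where $\alpha>0$. The *weakest-first policy* funds the $m(t)$ live companies with the least capital, or all live companies if there are fewer.

## 3 Dynamic optimal policy

For a continuation value $\varphi\in\mathbb R^n$, define the gain from funding and the single-company Bellman operator at price $\nu\ge0$ by

$$g_\varphi=R^1-R^0+\beta(P^1-P^0)\varphi,\qquad T_\nu\varphi=R^0+\beta P^0\varphi+(g_\varphi-\nu)^+ .$$

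We put $g_\varphi(n+1)=0$, so that the index $n+1$ stands for unspent money. Each $T_\nu$ is a $\beta$-contraction. Let

$$\Phi=\Big\{\lim_{t\to\infty}T_{\nu_0}\cdots T_{\nu_t}0:\ \nu_0,\nu_1,\ldots\ge0\Big\}$$

be the set of value functions of one company under all price sequences. Its elements satisfy $\|\varphi\|_\infty\le H:=\max_{a,i}|R^a(i)|/(1-\beta)$. The *margin* of the priority order is

$$\delta=\inf_{\varphi\in\Phi}\ \min_{1\le i\le n}\big(g_\varphi(i)-g_\varphi(i+1)\big). \tag{2}$$

**Remark 1.** The Whittle index is defined through constant prices. If the company is indexable and $\delta>0$, the priority order is therefore the Whittle order. The condition says that this order survives when the price changes over time.

Let $C_0=2H\sqrt{2n}/(1-\beta)$. An action is *optimal* if it attains the maximum in the Bellman equation of the full problem.

**Theorem 3.1.** *Assume $\delta>0$. Parts 1 and 2 hold for every constraint (1), whatever companies lie outside the class, in every period and state.*

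1. *Any optimal action can be made to respect the priority order within the class by reassigning at most $(C_0/\delta)^2$ grants inside the class.*

2. *Suppose that, from each state $i$, both actions have the same set $\mathcal S_i\subseteq\mathcal N\cup\{D\}$ of possible next states. There is an $M$, depending only on $\beta$ and the data of the class, with the following property. Call $i$ covered if some state $l$ with $\mathcal S_l\supseteq\mathcal S_i$ currently holds at least $M$ companies of the class. If $i<j$ are covered, no optimal action funds a company in $j$ and leaves one in $i$ unfunded. If $\rho=0$, no optimal action leaves a unit of money unspent and a company in a covered state unfunded.*

3. *In the homogeneous problem, the priority policy loses at most*
$$\frac{C_0^2}{4\delta(1-\beta)}$$
*for every $K$, initial state and budget schedule. If moreover $P^0$ and $P^1$ are stochastic with positive entries, the priority policy is exactly optimal for every $K\ge nM$, initial state and budget schedule.*

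*Proof.* See Appendix A. □

A negative margin leads to the opposite conclusion.

**Theorem 3.2.** *Assume $\delta<0$ and $P^a(i,i)>0$ for all $a$ and $i$. There are numbers $m_t\ge0$ and $\kappa>0$ with the following property. In the homogeneous problem with $W_t=\lfloor m_tK\rfloor$ and the companies spread evenly over $\mathcal N$, the priority policy loses at least $\kappa K$ for all large $K$.*

For the Good/Bad model we assume, for $a=0,1$,

$$P^a\text{ has positive entries},\qquad \Delta_B\ge\Delta_G>0,\qquad P^a(G,G)\ge P^a(B,G). \tag{3}$$

The second condition is the ordering condition of [3], in the case where funding helps. The third says that ratings are persistent.

**Theorem 3.3.** *In the Good/Bad model, (3) implies $\delta>0$. Moreover, there are $K_0$ and $\kappa>0$, depending only on $\beta$ and the data of the class, such that:*

1. *Whenever at least $K_0$ companies of the class are alive, no optimal action funds one of them in $G$ and leaves one of them in $B$ unfunded. This holds for every constraint (1), whatever other companies are present.*

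2. *In the homogeneous problem, the priority action is optimal whenever at least $K_0$ companies are alive. Starting from $K$ live companies, the priority policy loses $O(K^{-\kappa})$, uniformly in their ratings and the budget schedule.*

*Proofs.* See Appendices B and C. □

With a continuum of ratings, neighbouring states are arbitrarily close and no uniform margin exists. A different argument gives an explicit threshold.

**Theorem 3.4.** *Consider the Brownian model.*

1. *If $\alpha\sigma^2+2b\theta>0$, the cost of the weakest-first policy exceeds the optimal cost by at most $C\log K$. Here $C$ depends only on $(\alpha,b,\theta,\sigma)$, and the bound holds for all $K\ge2$, all initial capitals and all budgets $m(\cdot)$.*

2. *If $\alpha\sigma^2+2b\theta<0$, there are two capital levels and constants $r,\kappa>0$ with the following property. When the companies start evenly divided between these levels and $m(t)\equiv\lfloor rK\rfloor$, the excess cost is at least $\kappa K$ for all large $K$.*

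*Proof.* See Appendices D and E. □

**Remark 2.** Weakest-first is the Whittle policy on both sides of the threshold. To see this, take $\sigma=1$ and $\gamma_0=b+\sqrt{b^2+2\alpha}$. Let $F$ solve
$$\tfrac12F''+bF'+\min(0,\theta F'+1)=\alpha F$$
on $\mathbb R$, with $F(x)=e^{-\gamma_0x}/(\theta\gamma_0)$ for $x\ge0$. To the left of zero, $w=-F'$ satisfies $(e^{2(b+\theta)x}w')'=2\alpha e^{2(b+\theta)x}w$, with $w(0)=1/\theta$ and $w'(0)<0$. Hence $\theta F'<-1$ exactly on $x<0$. At price $\nu>0$, the optimal cost of one company is therefore $\nu F(x-z)$, where $\nu F(-z)=1$, and funding is optimal below $z$. The index at capital $z$ is $1/F(-z)$, which is strictly decreasing.

## 4 Discussion

### 4.1 Small systems

The restriction to at least $K_0$ companies in Theorem 3.3 cannot be dropped. Take two companies, one in each rating, one grant per period, and $\Delta_B=\Delta_G=\Delta$.

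First let $\mu=1$. Measured against the value of never funding, every grant then yields the same positive gain. The problem reduces to maximizing the discounted time for which some company is alive. Funding $G$ instead of $B$ in period $0$ lowers the probability that both have defaulted by period $2$ by
$$d^2\Delta\,\big(P^0(G,G)+P^0(B,B)\big).$$
They cannot both default earlier, so funding $G$ is strictly better for small $\beta$. By continuity, this persists for $\mu$ slightly below $1$.

### 4.2 Comparison with the relaxed problem

The bounds above cannot be obtained from the usual relaxation. Assume (3), start all companies in $G$, and provide $m=\lfloor KP^0(G,B)\rfloor$ grants in period $1$ and none in other periods. The optimal value is a constant plus a fixed positive multiple of $\mathbb E\min(N_B,m)$, where $N_B$ is the binomial number of Bad companies in period $1$. Imposing each period's budget only in expectation replaces this quantity by $m$. Thus the relaxation overstates the optimum by order $\sqrt K$.

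### 4.3 Companies of different types

The index of [3] also ranks companies of different types. That part of the ranking need not survive a hard budget.

Take two types with unit grant size, both satisfying (3), and let $\varphi^\infty$ be the value of never funding. The index of $B$ equals $g_{\varphi^\infty}(B)$. By the formula in [3], the ratio of the index of $G$ to $g_{\varphi^\infty}(G)$ tends to $\mu<1$ as $\beta\to0$. For small $\beta$, choose the default cost of the first type so that its Bad index lies strictly between these two numbers for the second type. The index order of the merged class then has $\delta<0$, and Theorem 3.2 gives a linear loss.

### 4.4 Influence of the drift and the discount rate

Take $\sigma=1$, and let $\gamma$ be the positive root of $\frac12\gamma^2-(b+\theta)\gamma=\alpha$. A company that is always funded has cost $e^{-\gamma x}$. Evaluating the quadratic at $2\theta$, and using $\alpha+b\gamma=\gamma(\gamma/2-\theta)$, shows that

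$$\alpha+2b\theta,\qquad \gamma-2\theta,\qquad \alpha+b\gamma\qquad\text{have the same sign.} \tag{4}$$

When $b<0$, keeping one more company alive earns $\alpha$ per unit of time and burns capital at rate $|b|$. Near default, a unit of capital is worth up to $\gamma$. The threshold is the point where these two effects balance.

### 4.5 Open questions

Our results do not determine how much to spend on each class or how much to save, and the constants depend on the discounting. For $\delta=0$, the proof of Lemma A.1 gives a loss of $O(\sqrt K)$ in the homogeneous problem, but we do not classify this case further. We also leave open the critical case $\alpha\sigma^2+2b\theta=0$, and whether the logarithm in Theorem 3.4 can be removed.

## Appendix: Notation

A group of companies of the class is described by its count vector $x\in\mathbb Z_+^n$. We write $e_i$ for the unit vectors and put $e_D=0$.

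Suppose the funded members of the group have count vector $s\le x$. The immediate reward is $r=\langle R^0,x-s\rangle+\langle R^1,s\rangle$, and the expected next count vector is $\bar x=(x-s)P^0+sP^1$. For every $\varphi\in\mathbb R^n$,

$$r+\beta\langle\varphi,\bar x\rangle=\langle R^0+\beta P^0\varphi,x\rangle+\langle g_\varphi,s\rangle. \tag{5}$$

If at most $m$ grants are made and $\nu\ge0$, it follows that

$$r+\beta\langle\varphi,\bar x\rangle\le\langle T_\nu\varphi,x\rangle+\nu m. \tag{6}$$

Now suppose $m$ grants are offered in priority order. Let the *threshold* $z$ be the first state containing an unfunded company, with $z=n+1$ if there is none. Then

$$r+\beta\langle\varphi,\bar x\rangle=\langle A_z\varphi,x\rangle+g_\varphi(z)\,m, \tag{7}$$

where $A_z$ is the affine map
$$(A_z\varphi)(i)=(R^0+\beta P^0\varphi)(i)+\mathbf 1_{\{i<z\}}\big(g_\varphi(i)-g_\varphi(z)\big).$$

Call $\varphi$ *ordered* if $g_\varphi(1)\ge\dots\ge g_\varphi(n)\ge0$. For such $\varphi$ we have $A_z\varphi=T_{g_\varphi(z)}\varphi$. In particular, $A_z\Phi\subseteq\Phi$ when $\delta\ge0$.

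Let $V(y)$ be the optimal value as a function of the count vector of the class, with the period, the available money and the outside companies held fixed. A policy can simulate a missing company and leave its grants unspent, because spending less never violates (1). Hence

$$|V(y+e_x)-V(y+e_{x'})|\le2H,\qquad x,x'\in\mathcal N\cup\{D\}. \tag{8}$$

We write $Q(a)$ for the value of taking action $a$ and continuing optimally. We only compare actions that agree outside the class and leave the same money for the next period. For such actions, $f(y)$ denotes the next period's value $V(y)$, averaged over the moves of the outside companies.

## Appendix A: Proof of Theorem 3.1

The first lemma bounds the effect of replacing one group of companies by another. Its error depends only on the size of these groups.

**Lemma A.1.** *Let $\delta\ge0$, and let the count vectors $u,v$ have at most $L$ companies each. For every $y$,*
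$$V(y+v)-V(y+u)\ge\inf_{\varphi\in\Phi}\langle\varphi,v-u\rangle-\frac{2\beta H\sqrt{nL}}{1-\beta}.$$

*Proof.* In the system $y+v$, simulate the group $u$ and run an optimal policy for $y+u$. Whenever that policy gives $m_t$ grants to the simulated group, offer $m_t$ grants to the real group $v$ in priority order. This is feasible, and all other companies earn what they earn in the system $y+u$.

Let $u_t,v_t$ be the count vectors of the two groups, $r^u_t,r^v_t$ their rewards, and $z_t$ the threshold in the real group. Fix $T$ and $\varphi_T\in\Phi$. On each sample path define $\varphi_t=A_{z_t}\varphi_{t+1}\in\Phi$ for $t<T$. These vectors depend on the future, so we use them only in pathwise inequalities.

Apply (7) to the real group and (6), with $\nu=g_{\varphi_{t+1}}(z_t)$, to the simulated one. The terms in $m_t$ cancel, leaving
$$r^v_t-r^u_t\ge\langle\varphi_t,v_t-u_t\rangle-\beta\langle\varphi_{t+1},\bar v_t-\bar u_t\rangle .$$
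Summing gives
$$\sum_{t<T}\beta^t(r^v_t-r^u_t)\ge\inf_{\varphi\in\Phi}\langle\varphi,v-u\rangle-2\beta^THL-H\sum_{t<T}\beta^{t+1}\big(\|v_{t+1}-\bar v_t\|_1+\|u_{t+1}-\bar u_t\|_1\big).$$

Given the past and the current actions, each coordinate of $v_{t+1}$ is a sum of independent indicators. The $n$ variances therefore add up to at most $L$, and $\mathbb E\|v_{t+1}-\bar v_t\|_1\le\sqrt{nL}$. The same holds for $u$. Take expectations and let $T\to\infty$. □

A *move* gives a grant to an unfunded company in some state $i$ and withdraws one from a funded company in a state $j>i$. We allow $j=n+1$, in which case no second company is involved.

**Lemma A.2.** *Let $\delta\ge0$ and consider $l$ moves involving distinct companies. Let $\xi$ and $\xi'$ be the next count vectors of these companies without and with the moves, and let $\Delta r$ be the change in immediate reward. For every $y$,*
$$\Delta r+\beta\,\mathbb E[f(y+\xi')-f(y+\xi)]\ge\delta l-C_0\sqrt l .$$

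*Proof.* Apply Lemma A.1 with $L=2l$. Inside the infimum, replace $\xi$ and $\xi'$ by their means, at an expected cost of at most $2H\sqrt{2nl}$. By (5) and (2),
$$\Delta r+\beta\langle\varphi,\mathbb E\xi'-\mathbb E\xi\rangle\ge\delta l\qquad\text{for all }\varphi\in\Phi.$$
The errors add up to $2\beta H\sqrt{2nl}\,\big(1+\frac{\beta}{1-\beta}\big)\le C_0\sqrt l$. □

We also need a standard smoothing estimate.

**Lemma A.3.** *Let $Y$ be the next count vector of a group. Suppose that $N$ of its members move to each of two states $x,x'\in\mathcal N\cup\{D\}$ with probability at least $p>0$. Then the laws of $Y+e_x$ and $Y+e_{x'}$ are within $(2pN)^{-1/2}$ in total variation.*

*Proof.* Realize the transitions so that each of the $N$ members, with probability $2p$, chooses between $x$ and $x'$ by a fair coin. Condition on the set of the $N'$ members that do so and on all other transitions. The distance is then at most that between a $\mathrm{Bin}(N',\frac12)$ variable and its shift by one. This equals the largest binomial probability, which is at most $(N'+1)^{-1/2}$. Conclude by Jensen's inequality and $\mathbb E(N'+1)^{-1}\le(2pN)^{-1}$. □

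**Part 1.** Let $a$ be optimal. Let $a'$ distribute the same number of grants within the class in priority order, agreeing with $a$ as far as possible inside each state. Every state that gains grants precedes every state that loses grants. So $a'$ arises from $a$ by some number $l$ of moves, and Lemma A.2 gives
$$0\ge Q(a')-Q(a)\ge\delta l-C_0\sqrt l.$$
Hence $l\le(C_0/\delta)^2$.

**Part 2.** We show that a single move is worth almost the average of $L$ identical moves. Fix $L$ with $\delta L-C_0\sqrt L\ge1$.

Suppose $a$ admits a move from $j$ to $i$, where both states are covered, and let $a'$ be the result. Let $\xi,\xi',\Delta r$ refer to this move, and put
$$h(y)=\mathbb E[f(y+\xi')-f(y+\xi)].$$
By (8), $|h|\le4H$.

Apart from the two companies in the move, set aside $L-1$ companies from a state that covers $i$ and $L-1$ others from a state that covers $j$. Let $\zeta$ be their next count vector, and let $Y$ be that of the remaining companies of the class. Then
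$$Q(a')-Q(a)=\Delta r+\beta\,\mathbb Eh(Y+\zeta).$$

Take independent copies $(\xi_k,\xi_k')$ of $(\xi,\xi')$ for $1\le k\le L$, and put $\zeta_k=\sum_{k'<k}\xi'_{k'}+\sum_{k'>k}\xi_{k'}$. Telescoping and Lemma A.2 give
$$\sum_{k=1}^L\big(\Delta r+\beta\,\mathbb Eh(Y+\zeta_k)\big)\ge1 .$$

Any value of $\zeta_k$ can be turned into any value of $\zeta$ by at most $2L$ replacements of some $e_x$ by some $e_{x'}$. In each replacement, $x$ and $x'$ are both possible successors of one of the two covering states. Each covering state contributes at least $M-2L$ companies to $Y$. By Lemma A.3,
$$|\mathbb Eh(Y+\zeta_k)-\mathbb Eh(Y+\zeta)|\le\frac{CL}{\sqrt{M-2L}},$$
where $C$ depends only on $H$ and the smallest positive transition probability.

Therefore $Q(a')-Q(a)\ge1/L-CL/\sqrt{M-2L}$, which is positive for large $M$. So $a$ is not optimal. When $\rho=0$, the same argument applies with $j=n+1$, omitting the companies associated with $j$.

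**Part 3.** In the homogeneous problem, the priority action makes at least as many grants as any feasible action. Up to relabelling within states, it therefore arises from an optimal action by some number $l$ of moves. By Lemma A.2, its $Q$-value falls short of the optimum by at most
$$C_0\sqrt l-\delta l\le\frac{C_0^2}{4\delta}.$$
The loss of a policy is the expected discounted sum of these shortfalls, which proves the bound.

If the matrices are stochastic and positive, then $\mathcal S_i=\mathcal N$ for all $i$. When $K\ge nM$, some state always holds at least $M$ companies, so every state is always covered. By Part 2, an optimal action admits no move, and hence it is a priority action. □

## Appendix B: Proof of Theorem 3.2

Let $\varphi^\infty$ be the value of never funding. We claim that some vector
$$\varphi=A_{z_1}\cdots A_{z_T}\varphi^\infty,\qquad T\ge0,$$
is not ordered.

Suppose otherwise. The closed convex hull $\mathcal C$ of these vectors consists of ordered vectors and is invariant under each $A_z$. For ordered $\varphi$ and $\nu\ge0$, the vector $T_\nu\varphi$ equals $A_1\varphi$ if $\nu\ge g_\varphi(1)$. If $g_\varphi(z+1)\le\nu\le g_\varphi(z)$, it is a convex combination of $A_z\varphi$ and $A_{z+1}\varphi$. Thus $\mathcal C$ is invariant under the contractions $T_\nu$ and contains $\Phi$. This contradicts $\delta<0$.

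Choose $\varphi$ as in the claim, and $i\le n$ with $g_\varphi(i)<g_\varphi(i+1)$. Consider the deterministic dynamics $x\mapsto\bar x$ under the priority rule, starting from mass $1/n$ in each state. The self-loops ensure that every state keeps positive mass. Choose the budgets successively as follows:

- $m_0$ runs out halfway through state $i$;
- for $1\le t\le T$, $m_t$ runs out halfway through state $z_t$, or $m_t=2$ if $z_t=n+1$;
- $m_t=0$ for $t>T$.

Now transfer a small amount $\eta$ of funding in period $0$ from state $i$ to state $i+1$, leaving it unspent if $i=n$. Use the priority rule afterwards. For small $\eta$ the thresholds $z_1,\dots,z_T$ do not change. By (7), the reward from period $1$ onwards is then $\langle\varphi,x_1\rangle$ plus a constant, where $x_1$ is the mass vector in period $1$. By (5), the transfer gains $\eta\,(g_\varphi(i+1)-g_\varphi(i))>0$.

The dynamics are continuous, and only finitely many periods have a budget. By the law of large numbers, the values of the two corresponding policies for $K$ companies, divided by $K$, converge to the deterministic values. □

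## Appendix C: Proof of Theorem 3.3

**The margin.** Write $\Lambda=\varphi(G)-\varphi(B)$, $d^0=d$ and $d^1=\mu d$. Suppose $\Lambda\ge0$ and $\varphi(B)\ge-c$. With continuation value $\varphi$, action $a$ is worth more in $G$ than in $B$ by
$$\beta\big(P^a(G,G)-P^a(B,G)\big)\Lambda+d^a\big(c+\beta\varphi(B)\big)\ge\mu d(1-\beta)c .$$
Also $(T_\nu\varphi)(B)\ge-dc-\beta(1-d)c\ge-c$. By induction from $\varphi=0$, every $\varphi\in\Phi$ has $\varphi(B)\ge-c$ and $\Lambda\ge\mu d(1-\beta)c$. Since
$$g_\varphi(G)=\beta\Delta_G\Lambda,\qquad g_\varphi(B)=\beta\Delta_B\Lambda+(1-\mu)d\big(c+\beta\varphi(B)\big),$$
we obtain $\delta>0$.

**Part 1.** Theorem 3.1 does not apply when nearly all companies are Good, so we argue directly. We use two inequalities:
$$f(y+e_B)\ge f(y)-c,\qquad f(y+e_G)\ge f(y+e_B). \tag{9}$$
For the first, never fund the additional company. For the second, give the Good company the grants of a simulated Bad one. By persistence, the two can be coupled so that the real company never has the lower rating and so defaults no earlier.

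Suppose $N$ companies of the class are alive, and $a$ funds one in $G$ while leaving one in $B$ unfunded. Let $a'$ interchange their actions, and let $Y$ be the next count vector of the other $N-2$ companies. For $x\in\{G,B,D\}$, put
$$s(x)=\mathbb E\big[f(Y+e_x+e_G)-f(Y+e_x+e_B)\big]\ge0 .$$
Apply Lemma A.3 to the bounded function $y\mapsto f(y+e_x)-f(y+e_{x'})$. It shows that $\max s-\min s=O(N^{-1/2})$.

Funding a Bad company amounts to shifting probability $\Delta_B$ from $B$ to $G$ and probability $(1-\mu)d$ from $D$ to $B$. Funding a Good company shifts probability $\Delta_G$ from $B$ to $G$. Compare both $a$ and $a'$ with the action that funds neither company. By (9),
$$\begin{aligned}Q(a')-Q(a)&\ge(1-\mu)d(1-\beta)c+\beta\big(\Delta_B\min s-\Delta_G\max s\big)\\&\ge(1-\mu)d(1-\beta)c-O(N^{-1/2}).\end{aligned}$$
This is positive once $N\ge K_0$, for a suitable $K_0$.

**Part 2.** When $\rho=0$, the same decomposition shows that an additional grant never lowers $Q$. So some optimal action makes as many grants as possible. If $N\ge K_0$, Part 1 shows that it is a priority action.

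By the shortfall bound in Appendix A, the priority policy therefore loses at most
$$\frac{C_0^2}{4\delta}\sum_t\beta^t\,\mathbb P(N_t<K_0),$$
where $N_t$ is the number of live companies. This number stochastically dominates $\mathrm{Bin}(K,(1-d)^t)$. While $(1-d)^t\ge K^{-1/2}$, Chebyshev's inequality bounds the probability by $O(K^{-1/2})$. The remaining discount factors sum to $O(K^{-\kappa'})$, with $\kappa'=\log\beta/(2\log(1-d))>0$. □

## Appendix D: Proof of Theorem 3.4, part 1

By rescaling capital we take $\sigma=1$. Notation in this appendix is local. Put
$$A=|b|+\theta,\qquad G(s)=\min\{bs,(b+\theta)s\},\qquad \mathcal E[Z]=\mathbb E\int_0^\infty e^{-\alpha t}Z_t\,dt .$$
By (4), $\eta:=\alpha-\gamma b^->0$.

Fix $p\ge\max\{2,\,8(A+\frac12)^2/\alpha\}$. Let $\varepsilon\in(0,1)$ be chosen later, and set $h=\varepsilon^p/K$. Constants $C$ depend only on $(\alpha,b,\theta)$.

**Step 1: coupling by rank.** We couple the two systems by rank, as is customary in proofs of the optimality of the shortest-queue rule [17]. Companies that are alive in only one system destroy the usual pathwise ordering. The rest of the proof controls the resulting error.

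Take any policy $\pi$, and let $X_1\ge\dots\ge X_K$ be its ranked capitals, with defaulted companies at zero and ties broken by label. Let $\tilde B_i$ accumulate the noise of the company that currently has rank $i$. By Lévy's characterization, the $\tilde B_i$ are independent Brownian motions.

Between defaults, the ranked capitals under weakest-first form a Brownian motion with time-dependent drift, normally reflected in a cone $\{y_1\ge y_2\ge\cdots\}$. Without drift this is the classical description of ranked Brownian motions, and Girsanov's theorem adds the drift. The reflection problem in a convex polyhedral domain has a unique adapted solution for every continuous driving path [12]. We may therefore construct the ranked weakest-first system $Y_1\ge\dots\ge Y_K$, one default at a time, with $Y_i$ driven by $\tilde B_i$.

Let $N^X_t$ and $N^Y_t$ be the counting measures of the live companies on $(0,\infty)$.

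**Step 2: fictitious companies.** Let $\kappa_t$ be the sub-probability law on $(0,\infty)$, at time $t$, of a company that starts at $h$ and is always funded. Define
$$N^V_t=\frac1h\int_0^tq_s\,\kappa_{t-s}\,ds,\qquad N_t=N^Y_t+N^V_t-N^X_t,\qquad I_t=N_t(0,\infty),\qquad q_t=G(I_t)^- .$$
This is a Volterra equation for $q$ with a bounded kernel and a Lipschitz nonlinearity. It has a unique adapted solution, bounded by a deterministic constant on each bounded time interval.

Let $V_t$ be the mass of $N^V_t$. Since $\alpha\int_0^\infty e^{-\alpha t}\kappa_t(0,\infty)\,dt=1-e^{-\gamma h}\le\gamma h$, we have for every $T$
$$\alpha\int_0^Te^{-\alpha t}V_t\,dt\le\gamma\int_0^Te^{-\alpha t}q_t\,dt.$$
Moreover $q=b^-I^++(b+\theta)^+I^-\le b^-V+AK$. As $\eta>0$, it follows that $\mathcal E[V]<\infty$. With $R=|I|+2V$, we obtain
$$q\le AR,\qquad \mathcal E[R]\le C\,\mathcal E[|I|]<\infty. \tag{10}$$

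The cost of a policy is $K$ minus $\alpha$ times the expected discounted number of live companies. Hence
$$\begin{aligned}\text{cost}(\pi)-\text{cost}(\text{weakest-first})&=\alpha\,\mathcal E[I-V]\ \ge\ \mathcal E[\alpha I-\gamma q]\\&\ge\eta\,\mathcal E[|I|]-C\,\mathcal E[I^-].\end{aligned} \tag{11}$$
It suffices to prove
$$\mathcal E[I^-]\le C\big(\varepsilon\,\mathcal E[R]+\lambda\big),\qquad \lambda:=\varepsilon^{-1}\log(3/h). \tag{12}$$
Indeed, by (10), a sufficiently small fixed $\varepsilon$ then makes (11) at least $-C\lambda$, and $\lambda=O(\log K)$.

**Step 3: an evolution inequality.** Put
$$u_t(y)=\int(x\wedge y)\,N_t(dx).$$
Then $u_0=0$, $u_t(0)=0$, $u_t'(y)=N_t(y,\infty)$ and $u_t''=-N_t$.

Apply Tanaka's formula to $x\wedge y$ for each real company, and its expectation to the fictitious ones. The reflection terms cancel, because they act in opposite directions on equal coordinates. We get
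$$du_t(y)=-\tfrac12\,dL^y_t+k_t(y)\,dt+dM_t(y),$$
where $L^y$ is the signed sum of the local times at $y$, and
$$k_t(y)=bN_t(0,y]+\theta\big(F^Y_t(y)-F^X_t(y)+N^V_t(0,y]\big)+q_t\min(y/h,1),$$
$$dM_t(y)=\sum_i\big(\mathbf 1_{\{0<Y_i\le y\}}-\mathbf 1_{\{0<X_i\le y\}}\big)\,d\tilde B_i .$$

Here $F^X(y)$ and $F^Y(y)$ are the total funding of the companies in $(0,y]$. Weakest-first gives $F^Y(y)=m\wedge N^Y(0,y]$, whereas $F^X(y)\le m\wedge N^X(0,y]$. So the first two terms of $k$ add up to at least $G(N(0,y])=G(I-u'(y))$. Since $G$ is $A$-Lipschitz and $G(I)+q\ge0$,
$$k(y)\ge-A|u'(y)|-q\,\mathbf 1_{\{y<h\}}. \tag{13}$$

Both systems are ranked, so for each $y\ge0$ the nonzero differences $\mathbf 1_{\{Y_i>y\}}-\mathbf 1_{\{X_i>y\}}$ have the same sign. The rate $s(y)$ of the quadratic variation of $M(y)$ therefore satisfies
$$s(y)\le|(N^Y-N^X)(0,\infty)|+|(N^Y-N^X)(y,\infty)|\le|u'(y)|+R. \tag{14}$$

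We use functionals $\int_0^\infty J(y,u_t(y))\,dy$, where $J_u$ is locally Lipschitz. Apply Itô's formula for each $y$, integrate over $y$, and use the occupation times formula [11, Chapter VI]. The drift of the functional is
$$\tfrac12\int J_u\,u''(dy)+\int J_u\,k\,dy+\tfrac12\int J_{uu}\,s\,dy. \tag{15}$$
For our choices of $J$ the stochastic integrals are martingales, since $\sup_y|u_t(y)|$ has moments of all orders on bounded time intervals.

If a nonnegative process $U$ of this kind has drift at most $Z$, then
$$\alpha\,\mathcal E[U]\le U_0+\mathcal E[Z]. \tag{16}$$
We always apply (16) on $[0,T]$ first, discarding $e^{-\alpha T}U_T\ge0$, and let $T\to\infty$ after rearranging terms.

**Step 4: the negative part of $u$.** Put $v=u^-$, and let $\|\cdot\|_j$ denote the norm of $L^j(e^{-y}dy)$. For $j\in\{2,p\}$, take $J=e^{-y}(u^-)^j$ and write $c_j=j(j-1)$. Integrate by parts in (15) and use (13) and (14). The drift of $\|v\|_j^j$ is at most
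$$\int_{\{v>0\}}\Big[-\frac{c_j}2v^{j-2}v'^2+j(A+\tfrac12)v^{j-1}|v'|+\frac{c_j}2v^{j-2}(|v'|+R)+jq\,v^{j-1}\mathbf 1_{\{y<h\}}\Big]e^{-y}dy .$$
We use the elementary bounds
$$j(A+\tfrac12)v|v'|\le\frac{c_j}8v'^2+4(A+\tfrac12)^2v^2,\qquad |v'|\le\tfrac14v'^2+1.$$

Let $U_j=(\varepsilon^{-j}+\|v\|_j^j)^{1/j}$, so that $U_j\ge1/\varepsilon$, with equality at time $0$. By concavity of the $j$-th root, Hölder's inequality and $h^{1/j}\le\varepsilon$, the drift of $U_j$ is at most
$$-\frac{j-1}4\,U_j^{1-j}\int v^{j-2}v'^2e^{-y}dy+\frac{4(A+\frac12)^2}{j}\,U_j+C\varepsilon(R+1). \tag{17}$$

For $j=p$, the middle term is at most $\alpha U_p/2$. Thus (16) gives
$$\mathcal E[U_p]\le C\big(\varepsilon\,\mathcal E[R]+\varepsilon^{-1}\big).$$
Since $U_2\le2U_p$, the case $j=2$ of (17) gives a bound of the same form for $\mathcal E\big[\|v'\|_2^2/U_2\big]$. Finally, $\|v'\|_2\le\|v'\|_2^2/(4U_2)+U_2$, so
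$$\mathcal E\big[\|v'\|_2\big]\le C\big(\varepsilon\,\mathcal E[R]+\varepsilon^{-1}\big). \tag{18}$$

**Step 5: the slope at the default boundary.** Since $I=u'(0)$, we must pass from the integral bound (18) to a bound at the boundary. Define
$$\Gamma(r)=\begin{cases}0,&r\le0,\\ r^2/2,&0\le r\le1,\\ r-\frac12,&r\ge1.\end{cases}$$
Put $\ell(y)=\lambda(y+h)$, $r=-u/\ell$ and $f=\ell\,\Gamma(r)$. Then $(v-\ell/2)^+\le f\le v$. Differentiating twice gives, as measures,
$$f''=-\Gamma'(r)\,u''+\Gamma''(r)\,\frac{(u'+\lambda r)^2}{\ell}\,dy,\qquad \Gamma''=\mathbf 1_{(0,1)}.$$

Let $\omega$ be piecewise linear, rising from $\omega(0)=0$ to $\omega(h)=1$, falling to $\omega(1+h)=0$, and zero afterwards. By (15), the drift of $\int\omega f\,dy$ equals
$$\frac12\int\omega\,f''(dy)+\frac12\int\omega\,\Gamma''(r)\,\frac{s-(u'+\lambda r)^2}{\ell}\,dy-\int\omega\,\Gamma'(r)\,k\,dy .$$
We bound the three terms in turn.

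- Since $f(0)=0$, the first term equals $\frac12\big[f(1+h)-(1+1/h)f(h)\big]$. This is at most $-\frac{v(h)}{2h}+\frac\lambda2+C\|v'\|_2$.
- On $\{0<r<1\}$, (14) gives $s-(u'+\lambda r)^2\le R+\lambda+1$. Also $\int_0^{1+h}dy/\ell\le\varepsilon$. So the second term is at most $\varepsilon(R+\lambda+1)$.
- We have $0\le\Gamma'(r)\le\mathbf 1_{\{v>0\}}$. By (13), the third term is at most $C\|v'\|_2+AhR$.

The functional is nonnegative and starts at zero. Hence (16) and (18) give
$$\mathcal E[v(h)/h]\le C\big(\varepsilon\,\mathcal E[R]+\lambda\big).$$

For $y\le h$ we have $u'(y)\le I+N^X(0,h]$. Averaging over $(0,h)$ gives
$$I^-\le v(h)/h+N^X(0,h].$$
By Tanaka's formula, the expected discounted local time of one company at a level $y\le1$ is at most $2(1+A/\alpha)$. Therefore $\mathcal E\big[N^X(0,h]\big]\le CKh\le C$. This proves (12). □

## Appendix E: Proof of Theorem 3.4, part 2

Again take $\sigma=1$. By (4), $\gamma<2\theta$. Itô's formula for $e^{-\alpha t-\gamma X_k}$ gives, under any policy,
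$$\mathbb Ee^{-\alpha\tau_k}=e^{-\gamma X_k(0)}+\gamma\theta\,\mathbb E\int_0^{\tau_k}(1-a_k)\,e^{-\alpha t-\gamma X_k}\,dt. \tag{19}$$

**Choice of the instance.** For a driftless Brownian motion with hitting time $\tau$ of zero, and $0\le s\le1$, put
$$\ell(s,x)=\mathbb E_x[\tau\wedge(1-s)],\qquad\psi(s,x)=\theta\,\ell_x(s,x)+\gamma x .$$
The function $\ell_x$ is bounded and continuous, and $\ell_{xx}=-2\,\mathbb P_x(\tau\le1-s)$. Thus $\psi_x(0,0+)=\gamma-2\theta<0$.

For $0<x_1<x_2$, let $p_s$ be the law on $(0,\infty)$ of the killed driftless motion started from $x_1$ or $x_2$ with equal probabilities. Let $S(s)$ be its mass, which is strictly decreasing. Choose $x_1$ and $x_2$ so small that
$$\psi(0,x_2)<\psi(0,x_1),\qquad r:=S(1)<\tfrac12 .$$
Start the companies evenly divided between $\varepsilon x_1$ and $\varepsilon x_2$, with budget $m=\lfloor rK\rfloor$.

Measure capital in units of $\varepsilon$ and time in units of $\varepsilon^2$. The drift becomes $\varepsilon(b+\theta a_k)$. By (19), the cost is a constant plus $\gamma\theta\varepsilon^2\mathcal L$, where
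$$\mathcal L=\mathbb E\int_0^\infty\sum_k(1-a_k)\,e^{-\alpha\varepsilon^2s-\gamma\varepsilon X_k}\,ds.$$
Sums inside time integrals run over live companies. Below we let $K\to\infty$ first and then $\varepsilon\to0$.

**Expansion of the cost.** Consider any policy with $\sum_ka_k=\min(N,m)$, where $N$ is the number of live companies. Each capital lies between the two absorbed motions with the same noise and constant drifts $\pm\varepsilon(|b|+\theta)$. By Girsanov's theorem, their average survival functions are within $O(\varepsilon)$ of $S$ on $[0,2]$. They are also decreasing, and $S$ crosses $r$ only at $s=1$. The law of large numbers therefore gives
$$\mathbb E\int_0^1(m-N)^+ds+\mathbb E\int_1^\infty e^{-\alpha\varepsilon^2s}(N-m)^+ds=o(\varepsilon)K .$$
Expanding the exponential on $[0,1]$, we obtain
$$\mathcal L=\mathbb E\int_0^1\Big[N-m-\gamma\varepsilon\sum_k(1-a_k)X_k\Big]ds+o(\varepsilon)K.$$

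Since $\ell_s+\frac12\ell_{xx}=-1$, Itô's formula gives
$$\mathbb E\int_0^1N\,ds=\sum_k\ell(0,X_k(0))+\varepsilon\,\mathbb E\int_0^1\sum_k(b+\theta a_k)\,\ell_x(s,X_k)\,ds .$$
Therefore
$$\mathcal L=\sum_k\ell(0,X_k(0))-m+\varepsilon\,\mathbb E\int_0^1\sum_k\big[b\,\ell_x(s,X_k)-\gamma X_k+a_k\psi(s,X_k)\big]ds+o(\varepsilon)K. \tag{20}$$

The same two bounding motions show that, under any policy, the counting measure of the live companies divided by $K$ converges in probability to $p_s$. Its second moments are bounded in expectation on $[0,1]$. So, up to $o(\varepsilon)K$, only the term $a_k\psi$ in (20) depends on the policy.

**A better policy.** Under weakest-first, $K^{-1}\mathbb E\sum_ka_k\psi(s,X_k)$ converges to $J_1(s)$, the integral of $\psi(s,\cdot)$ over the lowest mass $r$ of $p_s$.

Compare this with the policy that funds the $\min(N,m)$ companies with the smallest $\psi(s,X_k)$ until time $1$ and uses weakest-first afterwards. Its limit is
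$$J_2(s)=\min\Big\{\int a\,\psi(s,\cdot)\,dp_s:\ 0\le a\le1,\ \int a\,dp_s=r\Big\}\le J_1(s).$$
Because $r<\frac12$,
$$J_1(s)-J_2(s)\longrightarrow r\,\big(\psi(0,x_1)-\psi(0,x_2)\big)>0\qquad\text{as }s\to0 .$$

By (20), the value of $\mathcal L$ under weakest-first exceeds its value under the second policy by
$$\varepsilon K\Big(\int_0^1(J_1-J_2)\,ds+o(1)\Big),$$
and the integral is positive. Fixing a sufficiently small $\varepsilon$ completes the proof. □
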